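\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Counting Proof of Pareto Efficiency with Bounded Local Envy\\
under Single-Peaked Preferences on Tree Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In school choice, Pareto efficiency can force justified envy.
Takeshima, Kimura, Kuroki, Wakasugi, and Yokoo count such envy only between neighbors in a graph of acquaintances.
Their main theorem assumes that every school's preference is single-peaked on a width-$k$ tree decomposition of this graph, where $k\ge 1$.
It states that their mechanism B-LT($k+1$) then finds a Pareto efficient matching that contains all mutually-best pairs and in which each student receives justified envy from at most $k-1$ neighbors.
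We give a shorter, self-contained proof.
The main point is that the mechanism never gets stuck, and we obtain this from a single edge count.
The count replaces the degeneracy ordering and the extremal argument of the original proof, as well as its separate argument for trees.
It needs only that no school ranks more than $k$ of a student's neighbors above her, and it allows $k$ to depend on the student.
\end{abstract}

\section{Introduction}

A matching of students to schools is usually judged by its efficiency and its fairness.
The two goals conflict: already with three students, every Pareto efficient matching may leave someone with justified envy~\cite{Roth82,AS03}.

Takeshima et al.~\cite{TKKWY25} ease the conflict by placing the students on a graph and counting only envy between neighbors.
Their main theorem~\cite[Theorem~14]{TKKWY25} concerns schools whose preferences are single-peaked on a tree decomposition of width $k\ge1$.
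For such markets, their mechanism B-LT($k+1$) is Pareto efficient, matches every mutually-best pair, and exposes each student to justified envy from at most $k-1$ neighbors.
For single-peaked preferences on a tree, it removes envy between neighbors altogether~\cite[Theorem~9]{TKKWY25}.

This paper gives a simpler proof of these statements, for the same mechanism and for every choice that it leaves open.
Say that a remaining student is \emph{attacked} by each remaining neighbor who outranks her at her favorite school among those with vacant seats.
The mechanism serves either one student with fewer than $k$ attackers or two students who attack each other.
The difficulty is to show that one of these moves is always possible.

Our argument is as follows.
If none of the $r$ remaining students can be served alone, there are at least $kr$ attacks.
The ranking of any one school shows that these students span fewer than $kr$ edges.
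So some edge carries an attack in both directions.

Table~\ref{tbl:comparison} shows what this replaces.
The only property of the market that the count uses is a \emph{rank bound}: no school places more than $k$ neighbors of a student above her.
One proof therefore covers trees, tree decompositions, and the version for $k$-degenerate graphs in~\cite[Theorem~17]{TKKWY25}.
We derive the rank bound from single-peakedness directly, and we use no result of~\cite{TKKWY25}.

\begin{table}[t]
\caption{Ingredients of the two proofs. Numbers in the middle column refer to the arXiv version of~\cite{TKKWY25}.}
\label{tbl:comparison}
\centering
\small
\begin{tabular}{lll}
\toprule
ingredient & original proof & this paper\\
\midrule
rank bound & by contradiction (Lemma 13) & direct (Lemma~\ref{lem:rank})\\
degeneracy ordering & quoted (Lemma 12) & not needed\\
a pair exists, width $k$ & extremal student in that ordering & inequality~\eqref{eq:count}\\
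a pair exists, trees & separate argument with cycles & the same inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is~\cite{TKKWY25}, and we know of no other proof of its main theorem.
The model, the mechanism, the notion of attack, and the statement of the rank bound all come from that paper.
So does the reasoning for efficiency and for the envy bound, which we only condense.
Our contribution is the counting proof that the mechanism makes progress, together with a direct proof of the rank bound and a version with student-specific bounds.

The graph-theoretic ideas are classical.
Counting each edge at its later endpoint is the usual way to bound the number of edges of a $k$-degenerate graph, a class introduced by Lick and White~\cite{LW70}.
For $k=1$, our count is the folklore observation that if every vertex of a finite tree points to a neighbor, then two vertices point to each other.
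The proof of Lemma~\ref{lem:rank}(a) adapts the standard way of reading an elimination ordering from a rooted clique tree; see Blair and Peyton~\cite{BP93}.

Relaxing fairness by counting envied students is due to Cho et al.~\cite{Cho24}.
Serial dictatorships whose order adapts to the market also appear in settings without an acquaintance graph.
Cantillon et al.~\cite{CCP22} use one in their sequential mutually best pairs condition, and Hamdan~\cite[Proposition~1]{Ham26} uses one to avoid priority violations of the largest possible rank difference.

\section{Model}

\subsection{Matching market with acquaintance graphs}

We work in the model of~\cite{TKKWY25}, whose data are listed below.
\begin{itemize}
\item $I$ and $S$ are finite sets of students and schools, and $X\subseteq I\times S$ is the set of possible contracts.
\item Student $i$ has a strict order $\succ_i$ on her \emph{options}. These are the schools $s$ with $(i,s)\in X$ and the option $\emptyset$ of staying unmatched.
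\item School $s$ has $q_s\ge0$ seats and a strict order $\succ_s$ on $I$.\footnote{The preference restrictions in~\cite{TKKWY25} are likewise stated for orders on all of $I$. Where a school ranks an empty seat affects neither the mechanism nor the properties below. A school can refuse a student by having their contract removed from $X$.}
\item $G=(I,E)$ is a simple undirected graph, and $N(i)$ is the set of neighbors of $i$.
\end{itemize}
A \emph{matching} $Y$ gives each student $i$ one of her options, denoted $Y_i$.
It is \emph{feasible} if each school $s$ is given to at most $q_s$ students.
We write
\[
A_s(i)=\{\,j\in N(i)\mid j\succ_s i\,\}
\]
for the set of neighbors of $i$ that $s$ ranks above $i$.

\begin{definition}[tree decomposition]
A \emph{tree decomposition} of $G$ is a tree $T$ whose nodes are subsets of $I$, called \emph{bags}, with two properties.
The bags containing any given student form a nonempty subtree, and every edge of $G$ lies within some bag.
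Its \emph{width} is the largest size of a bag, minus one.
\end{definition}

\begin{definition}[single-peaked preferences~\cite{Dem82,TKKWY25}]
An order on $I$ is \emph{single-peaked on a tree decomposition $T$} if it can be written down, from best to worst, as follows.
Visit bags one at a time, each after the first being adjacent to a bag already visited.
At each visit, append the members of the bag that are not yet listed, in any order.

When $G$ is a tree, an order on $I$ is \emph{single-peaked on $G$} if each of its initial segments induces a connected subgraph.
\end{definition}

\subsection{Desirable properties for matchings}

\begin{definition}[local envy]
Student $j$ has \emph{local envy} toward student $i$ in $Y$ if $Y_i$ is a school $s$ with $s\succ_j Y_j$ and $j\in A_s(i)$.
A matching is \emph{locally ERF-$\ell$} (envy-receiving-free up to $\ell$ peers) if every student receives local envy from at most $\ell$ students.
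For $\ell=0$, it is called \emph{locally envy-free}.
\end{definition}

\begin{definition}[mutually-best]
A student $i$ and a school $s$ form an \emph{MB-pair} if $s$ is the best option of $i$, $i$ is the best student of $s$, and $q_s\ge1$.\footnote{The requirements $s\succ_i\emptyset$ and $q_s\ge1$ are implicit in~\cite{TKKWY25}. Without them, matching the pair would violate efficiency or feasibility.}
A matching is \emph{MB} if it matches every MB-pair.
\end{definition}

\begin{definition}[Pareto efficiency]
A feasible matching $Y$ is \emph{Pareto efficient (PE)} if there is no feasible $Y'\ne Y$ with $Y'_i\succeq_i Y_i$ for all $i\in I$.
\end{definition}

An option is \emph{available} if it is $\emptyset$ or a school that still has a vacant seat.
In a \emph{serial dictatorship}, the students take their best available options one after another.
The outcome $Y$ is feasible, and it is well known to be PE.
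Indeed, let $Y'\neq Y$ be feasible, and let $i$ be the first student in the sequence with $Y'_i\ne Y_i$.
Then $Y'_i$ was available at her turn, so $Y_i\succ_i Y'_i$.

\section{PE and local ERF-($k-1$) under single-peaked preferences}

We recall the mechanism in Subsection~\ref{subsec:mechanism} and prove its properties in Subsection~\ref{subsec:proof}.
Throughout, $k$ is a positive integer.

\subsection{The B-LT($k+1$) mechanism}\label{subsec:mechanism}

The mechanism maintains a set $R$ of remaining students.
The \emph{favorite} of $i\in R$ is her best option that is currently available.
If it is a school $s$, the students in $A_s(i)\cap R$ are said to \emph{attack} $i$.
If it is $\emptyset$, nobody attacks her.
To \emph{serve} $i$ is to give her that favorite and remove her from $R$.
Algorithm~\ref{alg:blt} restates Algorithm~2 of~\cite{TKKWY25} in these terms.
The case $k=1$ is the mechanism B-LT2 of that paper.

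\begin{algorithm}[ht]
\caption{B-LT($k+1$), due to Takeshima et al.~\cite{TKKWY25}}
\label{alg:blt}
\begin{algorithmic}[1]
\STATE Set $R\leftarrow I$, with all seats vacant.
\STATE Serve the student of each MB-pair.
\STATE While some student in $R$ has fewer than $k$ attackers, serve any such student.
\STATE If $R$ is nonempty, choose any two students who attack each other and serve them together.
\STATE If $R$ is empty, output the matching. Otherwise, return to Step 3.
\end{algorithmic}
\end{algorithm}

Distinct MB-pairs involve distinct schools.
Hence each student served in Step~2 receives the school of her pair, and she has no attackers.

\subsection{Proof of the main theorem}\label{subsec:proof}

We begin with an auxiliary lemma, which is the only place where single-peakedness is used.

\begin{lemma}\label{lem:rank}
Let $i$ be a student and $s$ a school.
\begin{enumerate}
\item[(a)] If $\succ_s$ is single-peaked on a tree decomposition $T$ of $G$, then some bag contains $A_s(i)\cup\{i\}$.
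\item[(b)] If $G$ is a tree and $\succ_s$ is single-peaked on $G$, then $|A_s(i)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Root $T$ at the first bag visited, so that a bag can be visited only after its ancestors.
Each student $j$ is then listed at the topmost bag containing her, which we call $B_j$.
Let $j\in A_s(i)$, and let $D$ be a bag containing both $i$ and $j$.
The path from the root to $D$ passes through $B_j$ and $B_i$, and it reaches $B_j$ no later than $B_i$ because $j\succ_s i$.
Thus $B_i$ lies between two bags that contain $j$, and so $j\in B_i$.

(b) The students ranked above $i$ induce a connected subgraph, so two neighbors of $i$ among them would close a cycle.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and suppose that
\begin{equation}\label{eq:rank}
|A_s(i)|\le k\qquad\text{for all } i\in I \text{ and } s\in S.
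\end{equation}
Then every run of B-LT($k+1$) ends with a feasible matching that is PE, locally ERF-($k-1$), and MB.

In particular, this holds if every school's preference is single-peaked on a tree decomposition of $G$ of width at most $k$.
It holds with $k=1$ if $G$ is a tree and every school's preference is single-peaked on $G$.
\end{theorem}

\begin{proof}
The two special cases satisfy~\eqref{eq:rank} by Lemma~\ref{lem:rank}, so it suffices to prove the first statement.

First, we show that the pair required in Step~4 exists.
Suppose that Step~3 ends with $R$ nonempty.
Every student in $R$ then has at least $k$ attackers, so there are at least $k|R|$ attacks.
Fix any school $s$, and count each edge of the induced subgraph $G[R]$ at the endpoint that $s$ ranks lower.
The student in $R$ whom $s$ ranks highest contributes nothing, so~\eqref{eq:rank} gives
\begin{equation}\label{eq:count}
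|E(G[R])|=\sum_{i\in R}|A_s(i)\cap R|<k|R|.
\end{equation}
Every attack runs along an edge of $G[R]$.
Some edge therefore carries two attacks, one in each direction, and its endpoints are the required pair.
Hence the run ends with all students served.

Second, we check efficiency.
Two students who attack each other have different favorites, since no school ranks each of them above the other.
Serving one thus leaves the favorite of the other unchanged.
So the run is a serial dictatorship, and its outcome is feasible and PE.
Step~2 makes it MB.

Finally, let $j$ have local envy toward $i$, who was given school $s$.
Student $j$ was served neither before $i$ nor together with $i$, because $s$ was then available and she would have received something at least as good.
So $j$ attacked $i$ when $i$ was served, and $j$ was not served with her.
If $i$ was served in Step~2 or~3, she had at most $k-1$ attackers.
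If she was served in Step~4, she had at most $k$ by~\eqref{eq:rank}, and one of them was served with her.
In both cases there are at most $k-1$ such students $j$.
\end{proof}

The two special cases are Theorems~14 and~9 of~\cite{TKKWY25}.
The first statement is Theorem~17 of that paper without its assumption that $G$ is $k$-degenerate, which is redundant.

\begin{remark}
Lemma~\ref{lem:rank} recovers Lemmas~8 and~13 of~\cite{TKKWY25}, and part~(b) is essentially the argument given there for Lemma~8.
The printed proof of Lemma~13 has a gap: it never uses the width of $T$, and its last step treats a walk in $T$ as a path.
Part~(a) shows that the statement of that lemma is correct.
\end{remark}

\section{Discussions and concluding remarks}

We have reduced the main theorem of~\cite{TKKWY25} to the rank bound~\eqref{eq:rank} and the count~\eqref{eq:count}.
Under~\eqref{eq:rank}, every matching is locally ERF-$k$.
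What the theorem says is that an efficient matching can save one unit of envy at every student at once.
Since the count is a sum over students, they need not share the same bound.

\begin{theorem}\label{thm:individual}
In any market, let $k_i$ be the least positive integer with $|A_s(i)|\le k_i$ for all $s\in S$.
Then some feasible matching is PE and MB and gives each student $i$ local envy from at most $k_i-1$ students.
\end{theorem}

\begin{proof}
In Step~3, serve $i$ when she has fewer than $k_i$ attackers.
If this step ends with $R$ nonempty, there are at least $\sum_{i\in R}k_i$ attacks.
The sum in~\eqref{eq:count} is smaller, because its $i$th term is at most $k_i$ and one of its terms is zero.
So the pair in Step~4 exists.
The last two paragraphs of the proof of Theorem~\ref{thm:main} now apply with $k_i$ in place of $k$.
\end{proof}

For example, suppose that all schools' preferences are single-peaked on $T$.
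By Lemma~\ref{lem:rank}(a), a student whose bags all have at most $b\ge2$ members receives local envy from at most $b-2$ students in this matching, however large the other bags are.

Our argument controls the envy that a student receives.
Takeshima et al.\ also ask whether, under single-peakedness on a decomposition of width $k$, some PE matching lets each student \emph{have} local envy toward at most $k-1$ others.
We do not settle that question.

\end{document}
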